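# THE EXACT RATE OF NORMAL APPROXIMATION FOR GOOD'S ESTIMATOR OF SAMPLE COVERAGE

Claude

*Autonomous unpublished manuscript*

This paper gives matching upper and lower Berry–Esseen bounds for Good's estimator of sample coverage, valid for every sample size and every population. For the Studentized estimator, an explicit quantity is the exact order of the error unless three moments of the population approach a certain arc. Every point of that arc is shown to be exceptional. As a corollary, the criterion for asymptotic normality of Zhang and Zhang [*Ann. Statist.* **37** (2009) 2582–2595] is freed of its side condition and proved necessary for the Studentized estimator.

*Key words and phrases.* Sample coverage, Turing's formula, Berry–Esseen bound, Studentization, Stein's method.

## 1. Introduction.

Consider $n\ge2$ independent draws from a countable population in which species $i$ has probability $p_i$. The vector $\mathbf p=(p_i)$ may change with $n$. Write $X_i$ for the number of draws of species $i$, and put $\mathbf X=(X_i)$, $\lambda_i=np_i$ and

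$$\delta_{ij}=I\{X_i=j\},\qquad F_j=\sum_i\delta_{ij},\qquad Q=\sum_ip_i\delta_{i0}.$$

The coverage of the sample is $1-Q$. Following an idea of Turing, Good [12] estimated $Q$ by $\widehat Q=F_1/n$. With

$$\xi=n(\widehat Q-Q),\qquad V=F_1(1-F_1/n)+2F_2,\qquad \sigma^2=EF_1(1-EF_1/n)+2EF_2,$$

the standardized and the Studentized errors are

$$Z=\xi/\sigma,\qquad T=\xi/\sqrt V .$$

A ratio with zero denominator is set to $0$. The usual confidence limits for $Q$ treat $T$ as standard normal.

Esty [9] proved that $Z$ and $T$ are asymptotically normal when $EF_1/n$ has a limit in $(0,1)$ and $EF_2/n$ converges. Zhang and Zhang [18] assumed only

$$\limsup_{n\to\infty}EF_1/n<1. \tag{1.1}$$

Under (1.1), they showed that $Z\xrightarrow{D}N(0,1)$ if and only if $EF_1+EF_2\to\infty$ and

$$s_n^{-2}\sum_i\lambda_i^2e^{-\lambda_i}I\{\lambda_i>\varepsilon s_n\}\to0\quad\forall\varepsilon>0,\qquad s_n^2=\sum_i(\lambda_i+\lambda_i^2)e^{-\lambda_i}. \tag{1.2}$$

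They also showed that these conditions are sufficient for $T$. Their theorem gives no rate, excludes the case $EF_1/n\to1$, and leaves open whether $T$ can be asymptotically normal when both conditions fail.

Later work includes the moderate deviation principles of Gao [11], which assume (1.1), the concentration inequalities of Ben-Hamou, Boucheron and Ohannessian [3], and the extension to higher-order Turing estimators by Chang and Grabchak [5]. Chang, Grabchak and Zhang [6] list the uniform population on $\lfloor n^\gamma\rfloor$ species, $\gamma>1$, as a case beyond the available theory. Rates for occupancy counts were obtained by Penrose [16] and Barbour [1], among others. Chen and Röllin [8] and Mirakhmedov [15] treat more general sums over urns. These results use a nonrandom normalization.

This paper determines the size of the error for $Z$ and $T$, with no assumption on the population, up to an additive term of order $1/\sigma$. The models for such a statement are the theorems of Hall and Barbour [13] for independent sums and of Hall and Wang [14] for Student's statistic, which also carry an additive term. For $T$ we go further: the additive term can be removed, except near an arc of moment values that we identify exactly.

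The proofs use Stein's method, with the concentration approach described in [7]. Lower bounds by Stein's method go back to [13]. Moving one observation to another species is a familiar device for urn models, and the resulting identity (2.6) extends the leave-one-out calculation of Robbins [17].

Section 2 states and proves the theorems, and Section 3 applies them. Four lemmas are proved in the Appendix.

## 2. Main results and proofs.

### 2.1. Main results.

Let $N$ be standard normal with distribution function $\Phi$, and let $D(Y)=\sup_x|P(Y\le x)-\Phi(x)|$. Define

$$J=\frac1{\sigma^2}\sum_i\lambda_i^2e^{-\lambda_i}\min\Big(1,\frac{\lambda_i}\sigma\Big),\qquad L=\min\Big(1,\frac1\sigma+J\Big),$$

with $L=1$ if $\sigma=0$. Define also

$$b_r=\sum_i\lambda_i^re^{-\lambda_i},\qquad a_r=b_r/n .$$

Thus $a_1,a_2,a_3$ are the Poisson approximations of $EF_1/n$, $2EF_2/n$ and $6EF_3/n$.

Put $t(c)=3c+\sqrt{c^2+8c}$. Let $c^*=0.5244\ldots$ be the unique root in $(1/2,1)$ of $(2c-1)e^{t(c)}=3-2c$. The exceptional arc is

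$$\Gamma=\Big\{\Big(c,\ \frac{(2c-1)t(c)}4,\ \frac{(2c-1)t(c)^2}4\Big):\ \frac12\le c\le c^*\Big\}.$$

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $n$ and $\mathbf p$,*

$$\max\{D(Z),D(T)\}\le CL, \tag{2.1}$$

$$L\le C\big[\min\{D(Z),D(T)\}+1/\sigma\big]. \tag{2.2}$$

*Moreover, for each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$L/C_\varepsilon\le D(T)\le CL \tag{2.3}$$

*whenever $(a_1,a_2,a_3)$ is at distance at least $\varepsilon$ from $\Gamma$.*

**COROLLARY 1.** *For any sequence of populations, the following are equivalent as $n\to\infty$:*

(a) $Z\xrightarrow{D}N(0,1)$;

(b) $T\xrightarrow{D}N(0,1)$;

(c) $L\to0$;

(d) *$\sigma\to\infty$ and (1.2) holds.*

*When they hold, $\widehat Q/Q$ and $(1-\widehat Q)/(1-Q)$ both tend to $1$ in probability.*

REMARK 1. Under (1.1), $\sigma\to\infty$ is the same as $EF_1+EF_2\to\infty$, so Corollary 1 contains Theorem 1 of [18]. In the excluded case $EF_1/n\to1$, Lemma 1 below reduces (d) to $n-EF_1\to\infty$. The exact order of $D(T)$ is then $(n-EF_1)^{-1/2}$.

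REMARK 2. The bounds (2.3) apply whenever $a_1$ stays away from the interval $[1/2,c^*]$. For a fixed population $a_1\to0$, so they hold with absolute constants for all large $n$. In these cases $L$ is the exact order of the largest error in the level of the one-sided confidence limits $\widehat Q-x\sqrt V/n$, $x\in\mathbb R$.

REMARK 3. For $y\ge2$ we have $\sigma^3J\le b_3\le yb_2+ny^2e^{-y}$. The choice $y=2\log(e+n/\sigma^2)$ gives $L\le C\sigma^{-1}\log(e+n/\sigma^2)$.

No point can be removed from $\Gamma$.

**THEOREM 2.** *For every point of $\Gamma$, there is a sequence of populations such that $(a_1,a_2,a_3)$ converges to that point, $L$ is of exact order $n^{-1/2}$, and $D(T)=O(n^{-1/2-1/50})$.*

### 2.2. Stein identities and proofs of theorems.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $\mathbf p$. Write

$$c=a_1,\qquad \nu=c(1-c)+a_2,\qquad R=1-Q,\qquad S=\sum_ip_i\delta_{i1}.$$

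Let $\mathbf X^{ik}$ be the vector of counts obtained by moving one observation from species $i$ to species $k\ne i$. A prime on a statistic means that it is evaluated at $\mathbf X^{ik}$. Every such move satisfies $|V-V'|\le6$. For an array $Y=(Y_{ik})$, put

$$\langle Y\rangle=\sum_{i\ne k}\delta_{i1}I\{X_k\ge1\}\,p_kY_{ik}.$$

The moves in this sum take a singleton to another observed species. They create no new singleton, and

$$\Delta:=\xi-\xi'=\lambda_i+d\ge1,\qquad d=1+\delta_{k1}.$$

We treat $Z$ and $T$ together through

$$W=\xi/g,\qquad g=\sigma\gamma(V/\sigma^2).$$

For $Z$, take $\gamma\equiv1$. For $T$, fix a smooth $\gamma$ with values in $[1/2,2]$ such that $\gamma(v)=\sqrt v$ on $[1/2,3/2]$ and the derivative of $\gamma$ is compactly supported and bounded by $1$. In both cases $|g-g'|\le6/\sigma$, and the moves in $\langle\cdot\rangle$ satisfy

$$W-W'=\frac{\Delta-W(g-g')}{g'}=\frac{\Delta-W'(g-g')}{g}. \tag{2.4}$$

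**LEMMA 1.** (i) *For $j=0,1,2$, fixed $r\ge0$, and weights with $\sum_i|w_i|\lambda_i^je^{-\lambda_i}<\infty$,*

$$E\delta_{ij}\lesssim\lambda_i^je^{-\lambda_i},\qquad \sum_i\lambda_i^r\Big|E\delta_{ij}-\frac{\lambda_i^je^{-\lambda_i}}{j!}\Big|\lesssim1,\qquad \operatorname{Var}\sum_iw_i\delta_{ij}\lesssim\sum_iw_i^2\lambda_i^je^{-\lambda_i}.$$

*Also $\sigma^2=n\nu+O(1)$, $a_2\le1-c$, and $a_r\lesssim1-c$ for fixed $r\ge2$.*

(ii) *Let $\sigma\ge1$. Then $\sigma^2\lesssim n$, $L\asymp1/\sigma+J$, and $cb_r\lesssim\sigma^2$ for fixed $r\ge2$. Each of*

$$F_1-nc,\quad nQ-nc,\quad 2F_2-b_2,\quad \xi,\quad V-\sigma^2,\quad F_1R-nc(1-c)$$

*has $L^2$ norm $O(\sigma)$. If $0\le w_i\le\lambda_i$, then $E|\sum_iw_i(\delta_{i1}-E\delta_{i1})|\lesssim\sigma^2L$.*

In particular, for $\sigma\ge1$,

$$\|W\|_2+\|g-\sigma\|_2\lesssim1,\qquad E|W-Z|\lesssim1/\sigma,\qquad P(W\ne T)\lesssim1/\sigma^2, \tag{2.5}$$

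where the last bound refers to the choice of $\gamma$ made for $T$.

**LEMMA 2.** *For every bounded statistic $H=H(\mathbf X)$,*

$$E[(\xi-S)H]=E\langle H-H'\rangle, \tag{2.6}$$

$$(n-1)p_iE[\delta_{i1}H]=E\Big[2\delta_{i2}\sum_{k\ne i}p_kH(\mathbf X^{ik})\Big]. \tag{2.7}$$

*If $\sigma\ge1$, then $E|\langle\Delta\rangle-\sigma^2|\lesssim\sigma^2L$.*

The next lemma gives the leading term of the error. For smooth $f$, let

$$\|f\|=\max_{0\le j\le3}\sup_w(1+|w|)^3|f^{(j)}(w)|,\qquad \bar f(x)=Ef(N+x),$$

$$\Psi(f)=\frac1\sigma\sum_i\lambda_ie^{-\lambda_i}\Big\{\bar f\Big(-\frac{\lambda_i}\sigma\Big)-\bar f(0)+\frac{\lambda_i}\sigma\bar f'(0)\Big\}.$$

By Taylor's formula,

$$\Psi(f)=\frac{b_3\bar f''(0)}{2\sigma^3}+O\Big(\frac{b_4\|f\|}{\sigma^4}\Big). \tag{2.8}$$

With $m=c(1-c)(1-2c)$, set

$$\alpha=a_2^2+\tfrac12(3ca_2-m-ca_3),\qquad \beta=3ca_2-m .$$

**LEMMA 3.** *Let $\sigma\ge1$, and choose $\gamma$ as for $T$. Let $\eta$ be the supremum of $|E\phi(W)-E\phi(N)|$ over $\phi\in C^1$ with $\sup|\phi'|+\int|\phi'|\le1$. Then*

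$$E[Wf(W)-f'(W)]=\frac n{\sigma^3}\{\alpha\bar f(0)+\beta\bar f''(0)\}-\Psi(f)+O\Big(\|f\|\Big\{L\eta+\frac{\sqrt L}\sigma\Big\}\Big). \tag{2.9}$$

**LEMMA 4.** *If $D(Z)\to0$ or $D(T)\to0$ along a sequence of pairs $(n,\mathbf p)$, then $\sigma\to\infty$.*

**PROOF OF THEOREM 1.** *Step 1: reduction of (2.1) to a concentration bound.* We may assume that $L$ is smaller than a suitable absolute constant. Then $\sigma$ is large and $L=1/\sigma+J$. By (2.5) and Chebyshev's inequality, it suffices to bound $P(W\le x)-\Phi(x)$ for $|x|\le\sigma/24$.

Let $f$ be the bounded solution of $f'(w)-wf(w)=I\{w\le x\}-\Phi(x)$, with $f'(x)$ defined by this equation. The functions $|f|$, $|f'|$ and $|wf(w)|$ are at most $1$ ([7], Lemma 2.3).

Put $y=W-W'$. By (2.4),

$$|y-\Delta/\sigma|\lesssim\sigma^{-2}\{\Delta(|g-\sigma|+1)+|W|\}.$$

Now $\langle\Delta\rangle|g-\sigma|\le\sigma^2|g-\sigma|+\sigma|\langle\Delta\rangle-\sigma^2|$ and $\langle1\rangle\le F_1R$. Lemmas 1 and 2 therefore give $E\langle|y-\Delta/\sigma|\rangle\lesssim\sigma L$, and hence

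$$E\big|\langle y\rangle/\sigma-1\big|+E\big|\langle|y|\rangle/\sigma-1\big|\lesssim L. \tag{2.10}$$

Since $E[Wf(W)]=\sigma^{-1}E[(\xi-S)f(W)]+O(1/\sigma)$, identity (2.6) yields

$$P(W\le x)-\Phi(x)=\sigma^{-1}E\big\langle yf'(W)-f(W)+f(W-y)\big\rangle+O(L). \tag{2.11}$$

Let $\rho=1-c+\sigma^2/n$ and $h=KL$, where the absolute constant $K\ge1$ is chosen below. We may assume $h\le1/2$. Consider the event

$$G=\big\{|W|\le\sigma/12,\quad R\le\rho,\quad \langle\min(\Delta,4\sigma h)\rangle\ge\sigma^2/4\big\}.$$

Its first two conditions fail with probability $O(\sigma^{-2})$. For the third, $\sigma h\ge1$ implies

$$\langle\min(\Delta,4\sigma h)\rangle\ge\langle\Delta\rangle-Y,\qquad Y=\sum_i\lambda_i\delta_{i1}I\{\lambda_i>2\sigma h\}.$$

Here $EY\lesssim\sigma^2J/h\le\sigma^2/K$. Choose $K$ so that $EY\le\sigma^2/4$. Markov's inequality and Lemmas 1 and 2 show that the events $\{Y>\sigma^2/2\}$ and $\{\langle\Delta\rangle<3\sigma^2/4\}$ have probability $O(L)$. Thus $P(G^c)\lesssim L$.

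The expression inside the bracket in (2.11) is at most $2|y|$ in absolute value. By (2.10), the event $G^c$ contributes $O(L)$. On $G$, (2.4) gives

$$\Delta/(4\sigma)\le y\le y_i:=3(2+\lambda_i)/\sigma .$$

The species with $\lambda_i>\sigma$ therefore contribute $O(J)$. For the others we use the Stein equation:

$$\Big|\int_0^y\{f'(W)-f'(W-z)\}\,dz\Big|\le y_i^2(1+|W|)+y_iI\{x<W\le x+y_i\}.$$

Put $M_r=(\rho/\sigma)\sum_{\lambda_i\le\sigma}y_i^r\delta_{i1}$ for $r=1,2$. Since $\rho\lesssim1$ and $\rho(b_1+b_2)\lesssim\sigma^2$, we have $EM_1\lesssim1$ and

$$\rho\sum_{\lambda_i\le\sigma}y_i^2\lambda_ie^{-\lambda_i}\lesssim\sigma L .$$

In these sums $y_i\le9$, so Lemma 1 gives $EM_2\lesssim L$ and $\operatorname{Var}M_r\lesssim L/\sigma\le L^2$. Thus $\|M_1\|_2\lesssim1$ and $\|M_2\|_2\lesssim L$. In particular $E[(1+|W|)M_2]\lesssim L$. It remains to bound

$$B=\frac\rho\sigma E\Big[I_G\sum_{\lambda_l\le\sigma}y_l\delta_{l1}I\{x<W\le x+y_l\}\Big].$$

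*Step 2: the concentration bound.* Let $f_l(w)$ be the length of $(-\infty,w]\cap[x-h,x+y_l]$, and define

$$H=\frac\rho\sigma\sum_{\lambda_l\le\sigma}y_l\delta_{l1}f_l(W),\qquad\text{so that}\quad 0\le H\le M_2+hM_1 .$$

Every move in $\langle\cdot\rangle$ satisfies $f_l(W)\ge f_l(W')$. This is clear if $W\ge W'$. If $W<W'$, then (2.4) forces both $|W|$ and $|W'|$ to exceed $\sigma/12$. They have the same sign, because $\xi>\xi'$. Since $f_l$ is constant on each side of $[-\sigma/12,\sigma/12]$, its two values then agree.

We also have $\delta_{l1}'\le\delta_{l1}$ and $f_l\ge0$. Consequently,

$$H-H'\ge\frac\rho\sigma\sum_{\lambda_l\le\sigma}y_l\delta_{l1}\{f_l(W)-f_l(W')\},$$

and every term on the right is nonnegative. On $G\cap\{x<W\le x+y_l\}$, the difference in braces is at least $\min\{\Delta/(4\sigma),h\}$. By the definition of $G$ and (2.6),

$$\sigma B/16\le E\langle H-H'\rangle=E[(\xi-S)H]\le\|\xi-S\|_2\|M_2+hM_1\|_2\lesssim\sigma L .$$

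This proves (2.1).

*Step 3: proof of (2.2).* Assume $\sigma\ge1$, since otherwise (2.2) is trivial. From now on $\gamma$ is chosen as for $T$. Integration by parts and (2.5) give

$$\eta\lesssim\min\{D(T)+\sigma^{-2},\ D(Z)+\sigma^{-1}\}. \tag{2.12}$$

The left side of (2.9) is $O(\|f\|\eta)$, because $E[Nf(N)-f'(N)]=0$. By Lemma 1, $|\alpha|+|\beta|\lesssim\nu$.

Take $f_0(w)=e^{-(w-2)^2/2}$. Then $\bar f_0(x)=2^{-1/2}e^{-(x-2)^2/4}$ has a positive second derivative on $(-\infty,0]$. Hence, for $z\ge0$,

$$\bar f_0(-z)-\bar f_0(0)+z\bar f_0'(0)=\int_0^z(z-x)\bar f_0''(-x)\,dx\gtrsim z\min(1,z).$$

Thus $\Psi(f_0)\gtrsim J$, and (2.9) gives $J\lesssim\eta+1/\sigma$. Together with (2.12), this proves (2.2).

*Step 4: proof of (2.3).* Suppose that $D(T)/L\to0$ along a sequence of pairs $(n,\mathbf p)$. Pass to a subsequence on which $(c,a_2,a_3)$ converges. We must show that the limit lies on $\Gamma$.

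Since $L\le1$, Lemma 4 gives $\sigma\to\infty$. By (2.2), $L\lesssim1/\sigma$, so $\eta=o(1/\sigma)$ by (2.12). Multiplying (2.9) by $\sigma$, we find that

$$\{\alpha\bar f(0)+\beta\bar f''(0)\}/\nu-\sigma\Psi(f)\to0 \tag{2.13}$$

for each fixed $f$ with $\|f\|<\infty$.

Case 1. $c\to0$. For every $M>0$ and $r=2,3$, we have $a_r\le M^{r-1}c+\sup_{\lambda>M}\lambda^{r-1}e^{-\lambda}$. Hence $a_2,a_3\to0$, and therefore $\alpha=-c/2+o(\nu)$ and $\beta=-c+o(\nu)$. Take $f=f_0$ in (2.13). Since $\bar f_0(0)$ and $\bar f_0''(0)$ are positive and $\Psi(f_0)\gtrsim J$, we get $c/\nu\to0$ and $\sigma J\to0$. On the other hand, splitting $b_2$ at $\lambda_i=1$ gives

$$n\nu\le b_1+b_2\le2nc+\sigma^3J.$$

As $n\nu\sim\sigma^2$, this is a contradiction.

In the remaining cases $c$ has a positive limit, so $b_3+b_4\lesssim\sigma^2$. Put $\tau=2\beta-a_3$. The functionals $\bar f(0)$ and $\bar f''(0)$ are linearly independent. Thus (2.8) and (2.13) imply $\alpha/\nu\to0$ and $\tau/\nu\to0$. Direct calculation gives

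$$4\alpha-\tau=4a_2^2+(1-2c)a_3, \tag{2.14}$$

$$2\alpha-c\tau=2a_2^2-3c(2c-1)a_2-c(1-c)(2c-1)^2. \tag{2.15}$$

Case 2. $c\to1$. Since $a_2\le1-c$, the right side of (2.15) is at most $-c(1-c)/9$ once $c\ge2/3$. But $\nu\le2(1-c)$, which again gives a contradiction.

Case 3. The limit of $c$ lies in $(0,1)$. Denote the limiting values by the same letters, so that $\alpha=\tau=0$.

If $c<1/2$, then (2.14) forces $a_2=a_3=0$. This gives $\tau=-2m\ne0$, which is impossible. If $c=1/2$, then (2.14) gives $a_2=0$, and $\tau=0$ gives $a_3=0$. This point lies on $\Gamma$.

If $c>1/2$, the only nonnegative root of (2.15) is $a_2=(2c-1)t/4$ with $t=t(c)$. Then (2.14) gives $a_3=ta_2$. For any population, Jensen's inequality for the convex function $(e^\lambda-1)/\lambda$ shows that

$$1-a_1=\sum_ip_i\lambda_ie^{-\lambda_i}\,\frac{e^{\lambda_i}-1}{\lambda_i}\ge a_2\,\frac{e^{a_3/a_2}-1}{a_3/a_2}.$$

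In the limit, $1-c\ge(2c-1)(e^t-1)/4$, which is equivalent to $c\le c^*$. The limit therefore lies on $\Gamma$. □

**PROOF OF COROLLARY 1.** Bounds (2.1) and (2.2) and Lemma 4 show that (a), (b) and (c) are equivalent.

Suppose that $\sigma\to\infty$, and let $\ell(\varepsilon)$ be the expression in (1.2) with $\sigma$ in place of $s_n$. For $\varepsilon\le1$,

$$\varepsilon\ell(\varepsilon)\le J\le\ell(\varepsilon)+\varepsilon b_2/\sigma^2 .$$

Along indices with $c\le1/2$ we have $s_n\asymp\sigma$, so $J\to0$ is equivalent to (1.2). Along indices with $c>1/2$ we have $b_3\lesssim\sigma^2\lesssim s_n^2$, so both hold automatically. Hence (c) and (d) are equivalent.

By Lemma 1(ii), the last assertion follows once $\sigma=o(nc(1-c))$. For $c>1/2$ this holds because $\sigma^2\lesssim nc(1-c)$. For $c\le1/2$ it follows from $\sigma^2\le(1+\varepsilon\sigma)b_1+o(\sigma^2)$, which is valid for every $\varepsilon>0$. □

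**PROOF OF THEOREM 2.** Let $c_0$ be the first coordinate of the given point. Put $t=t(c_0)$, $\mu=(2c_0-1)/4$ and $\theta=1/50$. The condition $c_0\le c^*$ says that $\mu e^t+c_0-\mu\le1$. For large $n$, form a population from three groups.

1. Take $\lceil n\mu e^t/(2t)+n^{1-\theta}\rceil$ pairs of species. In each pair, the values of $\lambda_i$ are $t$ and $t+n^{-\theta}$. The total mass of this group is $q=\mu e^t+O(n^{-\theta})$.
2. Spread the mass $\min(c_0-\mu,1-q)$ evenly over $n^2$ further species.
3. Give any remaining mass to one last species, labeled $*$.

Then $(a_1,a_2,a_3)=(c_0,\mu t,\mu t^2)+O(n^{-\theta})$, $\sigma^2\asymp n$ and $L\asymp n^{-1/2}$. The equation $t^2=6c_0t+8c_0(1-c_0)$ shows that $\tau$ vanishes on $\Gamma$, and (2.14) shows that $\alpha$ does too. For our population, therefore, $\alpha$ and $\tau$ are $O(n^{-\theta})$.

Let $\varphi(s)=Ee^{\mathrm isW}$. Call a quantity negligible if it is $O(n^{-A})$ for every $A$.

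First let $|s|\le n^{2\theta}$. The variable $\xi+\lambda_*\delta_{*0}$ has mean $O(1)$ and changes by $O(1)$ when one draw is changed. Also $P(\lambda_*\delta_{*0}>\sqrt n)\le e^{-\sqrt n}$. By the bounded differences inequality [4], $P(|W|>n^\theta)$ is negligible. Note also that $|W|\lesssim\sqrt n$ always.

Fix a smooth, compactly supported $\chi$ equal to $1$ on $[-1,1]$. Apply Lemma 3 to the real and imaginary parts of $f(w)=e^{\mathrm isw}\chi(w/n^\theta)$. Here $\|f\|\lesssim n^{9\theta}$, and $\eta\lesssim n^{-1/2}$ by (2.1) and (2.12). Up to negligible terms,

$$E[Wf(W)-f'(W)]=-\mathrm i\{\varphi'(s)+s\varphi(s)\},\qquad \bar f(0)=e^{-s^2/2},\qquad \bar f''(0)=-s^2e^{-s^2/2}.$$

Thus (2.8) and (2.9) give

$$|\varphi'(s)+s\varphi(s)|\lesssim n^{-1/2-\theta}(1+s^2)e^{-s^2/2}+n^{-3/4+9\theta}. \tag{2.16}$$

Since $\varphi(s)-e^{-s^2/2}=\int_0^se^{(x^2-s^2)/2}\{\varphi'(x)+x\varphi(x)\}\,dx$, the right side of (2.16) also bounds $|\varphi(s)-e^{-s^2/2}|/|s|$.

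Next let $n^{2\theta}<|s|\le\sigma n^\theta$. Condition on the counts outside the first group and on the unordered counts within each pair. This fixes $V$, and the orders within different pairs are conditionally independent.

Let $Y$ be the number of pairs with counts $\{0,1\}$. In such a pair, each order has conditional probability in $[1/3,2/3]$, and the two orders give values of $\xi$ that differ by $n^{-\theta}$. As $|s|n^{-\theta}/g\le2$, we obtain

$$|\varphi(s)|\le E\exp\{-Ys^2n^{-1-2\theta}/C\}.$$

We have $EY\gtrsim n^{1-\theta}$, and $P(Y<EY/2)$ is negligible by the bounded differences inequality. Hence $|\varphi(s)|$ is negligible, uniformly in this range.

Esseen's smoothing inequality ([10], Section XVI.3) now gives

$$D(W)\lesssim\int_{|s|\le\sigma n^\theta}\frac{|\varphi(s)-e^{-s^2/2}|}{|s|}\,ds+\frac1{\sigma n^\theta}\lesssim n^{-1/2-\theta}+n^{-3/4+11\theta}\lesssim n^{-1/2-\theta}.$$

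By (2.5), the same bound holds for $D(T)$. □

## 3. Examples.

EXAMPLE 1 (*Fixed power laws*). Let $p_i\asymp i^{-b}$ with $b>1$, independently of $n$. Comparison with an integral gives $b_r\asymp n^{1/b}$ for $r=1,2,3$. Thus $a_1\to0$, and Theorem 1 yields $D(T)\asymp n^{-1/(2b)}$, with constants depending on the population. This is the exact rate for $T$ in Example 1 of [18].

EXAMPLE 2 (*Uniform populations*). Take $K$ equally likely species and put $\lambda=n/K$. Then

$$(a_1,a_2,a_3)=e^{-\lambda}(1,\lambda,\lambda^2),\qquad \sigma^2=ne^{-\lambda}(1-e^{-\lambda}+\lambda)+O(1).$$

This curve stays away from $\Gamma$: it has $a_2>0.3$ when $a_1\in[1/2,c^*]$, whereas $a_2<0.05$ on $\Gamma$. Hence, uniformly in $n$ and $K$,

$$D(T)\asymp\min\{1,(1+\lambda)/\sigma\}.$$

For $K=\lfloor n^\gamma\rfloor$ with $\gamma>1$, the case left open in [6], $Z$ and $T$ are asymptotically standard normal if and only if $\gamma<2$. In that range $D(T)\asymp n^{\gamma/2-1}$.

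EXAMPLE 3 (*The effect of Studentization*). The lower bound in (2.3) fails for $Z$, even when $a_1\to0$. Fix an irrational $x\in(0,1)$, and choose $y>1$ with $(x-x^3)e^{-x}+(y-y^3)e^{-y}=0$. Take $M=\lfloor\sqrt n\rfloor$ pairs of species with $\lambda_i$ equal to $x$ and $y$. Give the remaining mass to one species, which contributes to $\xi$ with exponentially small probability.

The binomial $(n,q)$ and Poisson $(nq)$ laws are within $q$ in total variation [2]. So $\xi$ is within $O(M/n)$ in total variation of a sum of $M$ i.i.d. variables, one for each pair. These variables are bounded and nonlattice, and their first and third moments vanish. Their sum has variance $\sigma^2+O(1)$. The one-term Edgeworth expansion ([10], Section XVI.4) gives $D(Z)=o(1/\sigma)$. By Theorem 1, however, $D(T)\asymp L\asymp1/\sigma$.

## APPENDIX: PROOFS OF LEMMAS

**PROOF OF LEMMA 1.** (i) For integers $l\ge0$ and $p\in[0,1]$, we have $0\le e^{-lp}-(1-p)^l\le lp^2e^{-lp}$. Apply this to $E\delta_{ij}=\binom njp_i^j(1-p_i)^{n-j}$. It gives the first bound, and also

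$$|E\delta_{ij}-\lambda_i^je^{-\lambda_i}/j!|\lesssim p_i(1+\lambda_i)^3e^{-\lambda_i}.$$

The second bound follows because $\sum_ip_i=1$.

Given $X_i$, another count $X_k$ is binomial with $n-X_i$ trials, and so is stochastically decreasing in $X_i$. Two increasing functions of different counts therefore have nonpositive covariance, as do two decreasing functions.

For the variance bound we may assume $w_i\ge0$. The case $j=0$ is immediate. For $j=1,2$, write

$$\delta_{ij}=\begin{cases}I\{X_i\ge j\}-I\{X_i\ge j+1\},&\lambda_i\le1,\\ I\{X_i\le j\}-I\{X_i\le j-1\},&\lambda_i>1.\end{cases}$$

Each indicator has mean $O(\lambda_i^je^{-\lambda_i})$. Apply the covariance inequality to each of the four resulting sums.

The function $x(1-x/n)$ is $1$-Lipschitz on $[0,n]$, so $\sigma^2=n\nu+O(1)$. The bounds on $a_r$ follow from $\lambda e^{-\lambda}\le1-e^{-\lambda}$ and $\lambda^{r-1}e^{-\lambda}\lesssim1-e^{-\lambda}$.

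(ii) The deterministic bounds follow from (i), as do the $L^2$ bounds for $nQ$ and $F_2$.

We use the Efron–Stein inequality in the form $\operatorname{Var}H\le\sum_lE(H-H_l)^2$, where $H_l$ is any statistic not depending on draw $l$ [4]. Deleting a draw lowers $F_1$ by $1$ if it is a singleton, raises $F_1$ by $1$ if it belongs to a doubleton, and otherwise leaves $F_1$ unchanged. Take for $H_l$ first the value of $F_1$ after deletion, and then that value plus $1$. This gives

$$\operatorname{Var}F_1\le\min\{EF_1+2EF_2,\ 4(n-EF_1)\}\lesssim\sigma^2 .$$

The bounds for $\xi$ and $V$ follow. For $F_1R$, use $F_1R-nc(1-c)=(F_1-nc)R-c(nQ-nc)$.

In the last assertion, the terms with $\lambda_i\le\sigma$ have a sum with variance $O(\sigma^3J)=O(\sigma^4L^2)$. The other terms have total mean $O(\sigma^2J)$. □

**PROOF OF LEMMA 2.** The multinomial probabilities satisfy

$$P(\mathbf X=\mathbf x)\,x_ip_k=P(\mathbf X=\mathbf x^{ik})\,(x_k+1)p_i .$$

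Multiply by $H(\mathbf x^{ik})$ and sum over $k\ne i$ and over $\mathbf x$ with $x_i=2$. This gives (2.7). Summing instead over $x_i=1$, $x_k\ge1$ and $i\ne k$ gives $E\langle H'\rangle=E[Q(n-F_1)H]$. Since $\langle1\rangle=F_1R-S$ and $F_1R-Q(n-F_1)=\xi$, we obtain (2.6).

Next, using $R=1-F_1/n+\xi/n$,

$$\begin{aligned}\langle\Delta\rangle&=\sum_i\delta_{i1}\{(1+\lambda_i)(R-p_i)+S-p_i\}\\&=V+(nS-2F_2)+(F_1/n+S)\xi-\sum_i\delta_{i1}p_i(2+\lambda_i).\end{aligned} \tag{A.1}$$

The last sum has mean $O(1)$. By Lemma 1, $nS$ and $2F_2$ are both within $O(\sigma^2L)$ of $b_2$ in $L^1$, while $V-\sigma^2$ and $\xi$ are $O(\sigma)$ in $L^1$. □

**PROOF OF LEMMA 3.** Assume $\|f\|\le1$, and put $\ell_i=\min(1,\lambda_i/\sigma)$. Write $Y_1\approx Y_2$ if $|EY_1-EY_2|\lesssim L\eta+\sqrt L/\sigma$. Errors of order $L/\sigma$ or $\sigma^{-2}$ are within this tolerance.

We shall repeatedly use a replacement rule. Suppose that $E|U-U_0|\lesssim\sigma^2L$ for a constant $U_0=O(\sigma^2)$. Let $\zeta$ be a fixed bounded Lipschitz function, and let $\sup|\phi|+\sup|\phi'|+\int|\phi'|\lesssim1$. Replacing the three factors in turn gives

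$$\sigma^{-3}U\,\zeta(V/\sigma^2)\,\phi(W)\approx\sigma^{-3}U_0\,\zeta(1)\,E\phi(N). \tag{A.2}$$

The following pairs qualify.

| $U$ | $U_0$ |
|---|---|
| $\sigma^2S$ | $\sigma^2a_2$ |
| $\sigma^2F_1/n$ | $\sigma^2c$ |
| $\langle1\rangle=F_1R-S$ | $nc(1-c)$ |
| $\langle\delta_{k1}\rangle=F_1S-S$ | $nca_2$ |
| $\langle2\delta_{k2}\rangle=2F_1\sum_kp_k\delta_{k2}$ | $nca_3$ |
| $\langle\lambda_id\rangle=nS(R+S)-2\sum_ip_i\lambda_i\delta_{i1}$ | $na_2(1-c+a_2)$ |

Each line follows from Lemma 1 by replacing one factor at a time. In the fifth line, replace $F_1$ first, and then use $cE|2\sum_k\lambda_k\delta_{k2}-b_3|\lesssim c\sqrt{b_4}+1\lesssim\sigma$.

For the moves in $\langle\cdot\rangle$,

$$d^2=1+3\delta_{k1},\qquad V-V'=d(1-2F_1/n)+d^2/n-2\delta_{k1}+2\delta_{k2}.$$

Hence $\langle d^2\rangle$ qualifies with $U_0=nc(1-c+3a_2)$, and $\langle V-V'\rangle$ qualifies with $U_0=n\kappa$, where

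$$\kappa=m-c(1+2c)a_2+ca_3 .$$

*Step 1: Taylor expansion.* Let $u(z,v)=f(z/g(v))/g(v)$, where $g(v)=\sigma\gamma(v/\sigma^2)$. Then

$$|\partial_z^r\partial_v^su|\lesssim\sigma^{-1-r-2s},\qquad r+s\le3 .$$

Define

$$A_i(z,v)=u_z(z,v)-\int_0^1u_z(z-x\lambda_i,v)\,dx .$$

It satisfies $|\partial_z^r\partial_v^sA_i|\lesssim\sigma^{-2-r-2s}\ell_i$ for $r+s\le1$. Functions written without arguments are evaluated at $(\xi,V)$. In particular,

$$u_z=\frac{f'(W)}{g^2},\qquad u_{zz}=\frac{f''(W)}{g^3},\qquad u_v=-\frac{\gamma'(V/\sigma^2)}{\sigma g^2}\{f(W)+Wf'(W)\}.$$

We have $u-u(\xi-\lambda_i,V)=\lambda_i(u_z-A_i)$. Expanding at $(\xi-\lambda_i,V)$ and then moving the derivatives to $(\xi,V)$ gives

$$u(\xi-\lambda_i,V)-u(\xi',V')=du_z-(\lambda_id+d^2/2)u_{zz}+(V-V')u_v+O\{\sigma^{-4}+\sigma^{-3}(1+\lambda_i)\ell_i\}.$$

Applying $E\langle\cdot\rangle$ to the remainder gives $O(\sigma^{-2}+J/\sigma)$. So (2.6) with $H=u$ yields

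$$Wf(W)\approx\frac{Sf(W)}g+\langle\Delta\rangle u_z-\langle\lambda_iA_i\rangle-\langle\lambda_id+d^2/2\rangle u_{zz}+\langle V-V'\rangle u_v. \tag{A.3}$$

By (A.2) and $E[Nf'(N)]=\bar f''(0)$, the first, fourth and fifth terms on the right may together be replaced by

$$\frac{a_2\bar f(0)}\sigma-\frac n{\sigma^3}\Big\{a_2(1-c+a_2)+\frac{c(1-c+3a_2)}2\Big\}\bar f''(0)-\frac{n\kappa}{2\sigma^3}\{\bar f(0)+\bar f''(0)\}. \tag{A.4}$$

*Step 2: the term $\langle\Delta\rangle u_z$.* Since $g^2=V$ when $|V-\sigma^2|\le\sigma^2/2$, we have $|V/g^2-1|\lesssim(V-\sigma^2)^2/\sigma^4$. Thus $Vu_z\approx f'(W)$. By (A.1) and (A.2),

$$\langle\Delta\rangle u_z\approx f'(W)+(c+a_2)\bar f''(0)/\sigma+(nS-2F_2)u_z. \tag{A.5}$$

For the last term we use (2.7). Moving one member of a doubleton to species $k$ increases $\xi$ by

$$e_k=1+(1+\lambda_k)\delta_{k0}-\delta_{k1}\ge0 .$$

Lemma 1(i) and $b_r\lesssim n$ give

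$$\Big\|\sum_kp_ke_k-(1+c)\Big\|_2\lesssim n^{-1/2},\qquad \Big\|\sum_kp_ke_k^2\Big\|_2\lesssim1 .$$

After the move, $u_z$ becomes $u_z+e_ku_{zz}+O\{\sigma^{-4}(1+e_k^2)\}$. Sum (2.7) over $i$ with $H=u_z$. Since $\|F_2\|_2\lesssim\sigma^2$, the remainder contributes $O(\sigma^{-2})$. Replacing $n-1$ by $n$ and adding the terms $k=i$ also cost $O(\sigma^{-2})$. Hence, by (A.2),

$$(nS-2F_2)u_z\approx2F_2\Big(\sum_kp_ke_k\Big)u_{zz}\approx\frac{na_2(1+c)}{\sigma^3}\bar f''(0). \tag{A.6}$$

*Step 3: the term $\langle\lambda_iA_i\rangle$.* This term equals $\sum_i\lambda_i\delta_{i1}(R-p_i)A_i$. By Lemma 1,

$$\|R-(1-c)\|_2\lesssim\frac\sigma n,\qquad \Big\|\sum_i\lambda_i\ell_i\delta_{i1}\Big\|_2\lesssim\sigma^2J+\sqrt n,\qquad \Big\|\sum_i\ell_i\delta_{i2}\Big\|_2\lesssim\sigma^2L .$$

Dropping $p_i$ costs $O(\sigma^{-2})$. By the first two bounds, replacing $R$ by $1-c$ costs $O(L/\sigma)$.

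Now apply (2.7) with $H=A_i$. The move changes $A_i$ by $O\{\sigma^{-3}\ell_i(1+e_k)\}$. The third bound and the Cauchy–Schwarz inequality give

$$\langle\lambda_iA_i\rangle\approx2(1-c)\sum_i\delta_{i2}A_i .$$

Let $\phi_i(w)=f'(w)-\int_0^1f'(w-x\lambda_i/\sigma)\,dx$. For fixed $w$, the function $q(z)=\int_0^1f'(w-xz)\,dx$ satisfies $|zq'(z)|=|f'(w-z)-q(z)|\lesssim\min(1,z)$ for $z>0$. Therefore

$$|A_i-\sigma^{-2}\phi_i(W)|\lesssim\sigma^{-3}\ell_i|g-\sigma|,$$

and we may replace $A_i$ by $\sigma^{-2}\phi_i(W)$ at a cost of $O(L/\sigma)$.

The $L^1(\mathbb R)$, $L^2(\mathbb R)$ and supremum norms of $\phi_i$ and $\phi_i'$ are $O(\ell_i)$. Put $Y(w)=\sum_i(\delta_{i2}-E\delta_{i2})\phi_i(w)$. By Lemma 1(i),

$$E\sup_wY(w)^2\le E\int\{Y^2+(dY/dw)^2\}\,dw\lesssim\sum_i\lambda_i^2e^{-\lambda_i}\ell_i^2\le\sigma^2J .$$

We may thus replace $2\delta_{i2}$ by its mean, and then by $\lambda_i^2e^{-\lambda_i}$, at a cost of $O(\sqrt J/\sigma+\sigma^{-2})$. Finally, replacing $W$ by $N$ costs $O(J\eta)$. Since $\sigma^{-2}\sum_i\lambda_i^2e^{-\lambda_i}E\phi_i(N)=\Psi(f)$, we obtain

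$$\langle\lambda_iA_i\rangle\approx(1-c)\Psi(f)\approx\Psi(f)-\frac{nca_3}{2\sigma^3}\bar f''(0). \tag{A.7}$$

The last step uses (2.8) and $cb_4\lesssim\sigma^2$.

*Step 4: collecting terms.* Insert (A.4)–(A.7) in (A.3), and use $1/\sigma=n\nu/\sigma^3+O(\sigma^{-3})$. The coefficient of $n\bar f(0)/\sigma^3$ is $a_2\nu-\kappa/2=\alpha$. The coefficient of $n\bar f''(0)/\sigma^3$ is

$$(c+a_2)\nu+a_2(1+c)+\frac{ca_3}2-a_2(1-c+a_2)-\frac{c(1-c+3a_2)}2-\frac\kappa2=3ca_2-m=\beta .$$

This proves (2.9). □

**PROOF OF LEMMA 4.** Suppose that $\sigma$ is bounded along a subsequence. Then $n\nu$ is bounded by Lemma 1(i). Passing to a further subsequence, we are in one of three cases. We use the fact that a variable $Y$ with an atom of mass $q$ has $D(Y)\ge q/2$. Put $\Lambda=\sum_i\lambda_i^2$.

Case 1. $n$ is constant. If $\Lambda\le1/2$, then $P(F_1=n)\ge3/4$. On this event $T=0$ and $\xi=nR>0$, so both distances are at least $1/4$. If $\Lambda>1/2$, then some $p_i$ exceeds $1/(2n^2)$. The event $X_i=n$ gives both $Z$ and $T$ an atom of mass at least $(2n^2)^{-n}$.

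Case 2. $n\to\infty$ and $c\le1/2$. Then $b_1$ and $b_2$ are bounded. Fix $K\ge1$. The species with $\lambda_i\le K$ have total mass $q\le e^Kb_1/n$. The event $A$ that none of them is drawn therefore has probability bounded away from $0$.

Conditioning on $A$ makes each remaining count stochastically larger. So $P(X_i\le j\mid A)\lesssim\lambda_i^je^{-\lambda_i}$ for $\lambda_i>K$ and $j=1,2$. By a union bound and Markov's inequality,

$$P(F_1=0,\ Q=q,\ F_2\le K\mid A)\ge1-O(b_2/K).$$

For large fixed $K$, the pair $(\xi,V)$ thus has an atom of mass bounded away from $0$. So do $Z$ and $T$.

Case 3. $n\to\infty$ and $c>1/2$. Now $\sum_i\lambda_i(1-e^{-\lambda_i})$ is bounded, and hence so is $\Lambda$. Let $\pi_j$ be the probability that the first $j$ draws are distinct. For $1\le j<n$,

$$\pi_j-\pi_{j+1}\le j\pi_{j-1}\sum_ip_i^2\le(\Lambda/n)\pi_{j-1}.$$

For $n\ge4\Lambda$, induction gives $\pi_{j+1}\ge(1-2\Lambda/n)\pi_j\ge\pi_j/2$. Thus $P(V=0)\ge(1-2\Lambda/n)^n$, and $D(T)$ stays away from $0$.

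Suppose finally that $D(Z)\to0$ in Case 3. If $\sigma\to0$, then $n-EF_1\to0$, so $P(\xi>0)\to1$, which is impossible. We may therefore assume that $\xi$ has a nondegenerate normal limit.

If $\max_i\lambda_i\to0$, the Efron–Stein inequality gives

$$\operatorname{Var}(nQ)\le E\sum_i\lambda_i^2\delta_{i1}\lesssim\Lambda\max_i\lambda_i\to0.$$

Since $F_1$ is an integer, $|Ee^{2\pi\mathrm i\xi}|\to1$, which contradicts the normal limit.

Otherwise, after relabeling and taking a subsequence, $\lambda_1\to\lambda\in(0,\infty)$. For large $n$ and all $j\le n$,

$$E(nR\mid X_1=j)\le\lambda_1+\Lambda/(1-p_1)\le M,$$

where $M$ depends on neither $j$ nor $n$. On $\{X_1=j\}$ with $j\ge2$, we have $\xi=nR-(n-F_1)\le nR-j$. Markov's inequality then gives

$$\liminf P(\xi\le2M-j)\ge\frac{e^{-\lambda}\lambda^j}{2\,j!}.$$

For large $j$, this exceeds the tail of the normal limit, which is a contradiction. □
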